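\documentclass[12pt,notitlepage]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\rank}{\operatorname{\sf rank}}
\newcommand{\select}{\operatorname{\sf select}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Improved Lower Bounds for Generalized Rank Structures on Read-Only Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized rank structure parallelized by Shun adds $o(n)$ bits to a packed sequence of length $n$, but needs an alphabet of size $\sigma=O(\log^{1/3-\epsilon}n)$. This paper shows how far that restriction can be relaxed when the sequence is kept unmodified in $\Theta(\log n)$-bit words. For fixed $\epsilon>0$ and $\log^{1+\epsilon}n\le\sigma\le n$, we prove that an index whose queries probe $t\le\sqrt n$ words of the sequence needs
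\[
\Omega\Big(n\log\sigma\cdot\min\Big\{1,\frac{\log\sigma}{t\log\log n}\Big\}\Big)
\]
bits, even if reading the index is free. For $\sigma=n$ and indexes of $o(n\log n)$ bits, the resulting bound on $t$ is the product of the two previously known bounds. If $1\le t=o(\log\sigma/\log\log n)$, the index needs $(1-o(1))n\log\sigma$ bits, as much as a second copy of the sequence. Both results also hold for range quantile queries. Together with a simple construction, they show that a generalized rank index of $o(n\log\sigma)$ bits can match the query time of a multiary wavelet tree if and only if $\sigma\le\log^{1+o(1)}n$. For every growing $\sigma\le n$, we give an index of $o(n\log\sigma)$ bits with query time $\log^{2+o(1)}\sigma$.
\end{abstract}

\section{Introduction}
A \emph{generalized rank} query $\rank_{\le c}(S,i)$ asks how many of the symbols $S[0],\ldots,S[i]$ are at most $c$. These queries are used at the nodes of multiary wavelet trees, and they are exactly the dominance counting queries on the points $(i,S[i])$. A structure for them is an \emph{index} if it is stored next to the unmodified sequence. For a sequence of length $n$ over an alphabet of size $\sigma\le n$, an index is \emph{succinct} if it takes $o(n\log\sigma)$ bits.\footnote{Logarithms are in base 2. In this section words have $\Theta(\log n)$ bits and $\epsilon>0$ is any constant.}

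Babenko et al.~\cite{BGKS} gave a succinct index with constant query time for $\sigma=O(\log^{1/3-\epsilon}n)$. Shun~\cite{Shun} constructed it in $O(n\log\sigma/\log n)$ work and $O(\log n)$ depth. This work is proportional to the length of the packed input, so the main room for improvement is in the alphabet size. For larger alphabets, a multiary wavelet tree answers the queries in $O(1+\log\sigma/\log\log n)$ time~\cite{FMMN,BHMM}. However, it re-encodes the sequence, so an application that also needs the original layout stores the data twice. Indexes for range queries on read-only data have been studied by Farzan et al.~\cite{FMR} and by Aronov et al.~\cite{ACDI}. The latter use function inversion to obtain range counting in sub-linear space with polynomial query time.

Two kinds of lower bounds are known. P\u{a}tra\c{s}cu~\cite{Pat} showed that for $\sigma=n$, any structure of $n\log^{O(1)}n$ bits needs $\Omega(\log n/\log\log n)$ query time. For indexes, Golynski~\cite{Gol07} settled the binary case. Grossi et al.~\cite{GOR} then proved that ordinary rank and select with $t$ symbol probes need $\Omega(n\log\sigma/t)$ bits, and gave matching indexes for $t=O(\log\sigma/\log\log\sigma)$. Their lower bound loses a factor of $b$ when a word holds $b$ symbols~\cite{BN}. Neither kind of bound excludes a succinct index that is as fast as a multiary wavelet tree.

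This paper shows that no such index exists once $\sigma\ge\log^{1+\epsilon}n$, however much work is spent on constructing it. For these alphabets, an index of $n\log\sigma/k$ bits must probe $\Omega(k\log\sigma/\log\log n)$ words of the sequence, for every $k$ between a sufficiently large constant and $n^{1/3}$. For $\sigma=n$, the earlier bounds give the maximum of $k$ and $\log n/\log\log n$, and we obtain their product. We also show that an index making $t$ probes, with $1\le t=o(\log\sigma/\log\log n)$, needs $(1-o(1))n\log\sigma$ bits. Both bounds count only probes to the sequence, and both hold even if a query may guess which words to probe.

Deleting cells and recovering them from the queries that survive is a standard way to prove lower bounds~\cite{GM,Gol09,PTW}, and so is running many queries as a batch~\cite{PT,Pat}. In our setting almost no query survives the deletion, yet we must recover nearly every bit of the deleted symbols. Our main step shows that protecting one random batch of queries forces further survivors to exist at most scales around each query of the batch. These survivors let us decode the deleted symbols one wavelet tree level at a time.

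We then give three indexes that show how tight the bounds are. The first is succinct and has constant query time for $\sigma\le\log^{1+o(1)}n$. Thus the exponent $1/3$ can be raised to $1$ and no further. Its construction takes $O(\log\log n)$ times the work and depth of Shun's. The second is succinct for every growing $\sigma$. It has query time $\log^{2+o(1)}\sigma$, and needs only $\log^{1+o(1)}\sigma$ probes if guessing is allowed. The third matches our trade-off between size and probes up to a constant factor, for few probes and alphabets slightly larger than the number of symbols per word. For large alphabets we do not close the gap between the lower bound and the deterministic query time. Table~\ref{table} lists the main bounds.

\begin{table}[t]
\footnotesize\centering
\setlength{\tabcolsep}{4pt}
\def\arraystretch{1.35}
\begin{tabular}{cccc}
\toprule
Source & Alphabet size & Additional bits & Query\\
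\midrule
\cite{Pat} & $n$ & $n\log^{O(1)}n$ & $\Omega(\frac{\log n}{\log\log n})$ time\\
\cite{GOR} & $n$ & $\Omega(\frac{n\log n}{t})$ & $t$ probes\\
\textbf{Theorem~\ref{thm:tradeoff}} & $\ge\log^{1+\epsilon}n$ & $\Omega(n\log\sigma\min\{1,\frac{\log\sigma}{t\log\log n}\})$ & $t\le\sqrt n$ probes\\
\textbf{Theorem~\ref{thm:copy}} & $\log^{\omega(1)}n$ & $\ge(1-o(1))n\log\sigma$ & $o(\frac{\log\sigma}{\log\log n})$ probes\\
\midrule
\cite{BGKS,Shun} & $O(\log^{1/3-\epsilon}n)$ & $o(n)$ & $O(1)$ time\\
\cite{FMMN,BHMM} & any & $O(n\log\sigma)$ & $O(1+\frac{\log\sigma}{\log\log n})$ time\\
\textbf{Theorem~\ref{thm:constant}} & $\le\log^{1+o(1)}n$ & $o(n\log\sigma)$ & $O(1)$ time\\
\textbf{Theorem~\ref{thm:any}} & $\omega(1)$ & $o(n\log\sigma)$ & $\log^{2+o(1)}\sigma$ time\\
\bottomrule
\end{tabular}
\caption{Lower bounds (top) and upper bounds (bottom) for generalized rank indexes, with $\sigma\le n$ and $\Theta(\log n)$-bit words. A probe reads one word of the sequence.}
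\label{table}
\end{table}

\section{Preliminaries}
We write $[m]=\{0,\ldots,m-1\}$. A sequence $S\in[\sigma]^n$, with $2\le\sigma\le n$, is stored in \emph{cells} of $w\ge2$ bits. Each cell holds $b\ge1$ consecutive symbols, so $b\log\sigma\le w$. The sequence is \emph{packed} if $w=\Theta(\log n)$ and $b=\lfloor w/\lceil\log\sigma\rceil\rfloor$. Taking $b=1$ and $w=\lceil\log\sigma\rceil$ gives the symbol-probe model of~\cite{GOR}. Running time, work, and depth always refer to a machine with $\Theta(\log n)$-bit words.

An \emph{index of $r$ bits} is any map $Z:[\sigma]^n\to\{0,1\}^r$. A set $C$ of cells is a \emph{certificate} for a query on $S$ if the query has the same answer on every $S'$ that agrees with $S$ on $C$ and has $Z(S')=Z(S)$ (compare~\cite{WY}). The index has \emph{cost} $t$ if every query on every sequence has a certificate of at most $t$ cells. If an algorithm answers queries by reading the index and adaptively probing at most $t$ cells, then the probed cells form a certificate. Lower bounds on the cost therefore apply to probes and to query time. We always take $t\ge1$.

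We use $H$ for entropy, $I$ for mutual information, and $H_2$ for the binary entropy function. We need two standard facts, both of which also hold under conditioning. First, for any fixed distribution $\nu$, the information $I(A;B)$ is at most the expected Kullback--Leibler divergence of the law of $B$ given $A$ from $\nu$. Second, if $A_1,\ldots,A_k$ are independent, then $\sum_a I(A_a;B)\le I(A_1,\ldots,A_k;B)$.

\section{Review of Existing Rank and Select Structures}\label{sec:review}
The results in this section are used only for the upper bounds in Section~\ref{sec:upper}.

\myparagraph{Small alphabets} For a packed sequence with $\sigma=O(\log^{1/4}n)$, the generalized rank index of~\cite{BGKS} takes $o(n)$ bits and has $O(1)$ query time. It can be built in $O(n\log\sigma/\log n)$ work and $O(\log n)$ depth~\cite[Theorem~5.2]{Shun}. Also, a packed list of $n$ integers of $s\le\sqrt{\log n}$ bits can be stably partitioned by one bit in $O(ns/\log n)$ work and $O(\log n)$ depth~\cite[Sections~4.1 and~4.3]{Shun}.

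\myparagraph{Multiary wavelet trees} Suppose that symbols have $s$ bits, with $2^s=O(n)$, and cut each symbol into digits, most significant first. Let $P_e[i]$ consist of the first $e$ digits of $S[i]$. The \emph{level sequence} $S_e$ lists the next digit of each symbol after the positions have been stably sorted by $P_e$. Each prefix owns an interval of $S_e$, called its \emph{node}. Writing the node lengths in unary, with a binary rank/select structure, takes $O(n)$ bits. It converts between positions of $S_e$ and offsets within nodes in $O(1)$ time.

To compute $\rank_{\le c}(S,i)$, we maintain the number $\kappa$ of positions up to $i$ whose first $e$ digits agree with those of $c$. They correspond to the first $\kappa$ entries of a node. Four generalized rank queries on $S_e$ tell us how many of these entries are smaller than the next digit of $c$ and how many are equal to it. We add the first number to the answer and continue with the second as $\kappa$. A query on $S$ thus reduces to $O(1)$ queries on each level sequence.

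\myparagraph{Select indexes} The query $\select_c(S,\kappa)$ returns the position of the $\kappa$'th occurrence of $c$. For $1\le\tau\le\log\sigma/\log\log\sigma$, Grossi et al.~\cite{GOR} give an index of $O(n\log\sigma/\tau)$ bits that answers it in $O(\tau)$ time with $O(\tau)$ symbol accesses. For $s$-bit symbols we use this with $O(n\log s)$ bits and $O(s)$ time and accesses.

\section{Lower Bounds}\label{sec:lower}
We first prove one inequality with free parameters and then instantiate it in two ways. The idea is to hide about a $p$ fraction of the cells of a random sequence, and to show that the index predicts $\ell$ bits of each hidden symbol with few errors.

\subsection{The encoding argument}
Fix a generalized rank index $Z$ of $r$ bits and cost $t$. Let $\gamma\le1/16$ be a power of $1/2$, let $0<p<1$, and let $\ell\ge1$ be an integer, such that
\begin{equation}\label{eq:conditions}
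pt\le\log\sigma
\qquad\text{and}\qquad
2^\ell\le\frac{\gamma^5}{4b}\min\Big\{\sigma,\frac{pn}{w}\Big\}.
\end{equation}
Define
\begin{equation}\label{eq:eta}
\delta=\Big\lceil\log\frac{4w}{\gamma^4}\Big\rceil,\qquad
\Delta=t\log\frac1{1-p},\qquad
\eta=7\gamma+\frac{8\Delta}{\gamma^3}\min\Big\{1,\frac\delta\ell\Big\},
\end{equation}
and assume that $\eta\le1/2$. The value $\eta$ will bound the error rate of the predictions.

\myparagraph{Bands, tiles, and strips} We use only the symbols in $[2^s]$, where $s=\lfloor\log\sigma\rfloor$. Let $j_0=\lceil\log(b/\gamma)\rceil$. The \emph{levels} are $j=j_0,\ldots,j_0+\ell-1$. A \emph{band} of level $j$ is the set of $2^{s-j}$ symbols that share given top $j$ bits. Its \emph{core} consists of its middle $\gamma2^{s-j}$ symbols. By~\eqref{eq:conditions}, every level has $2^j<\gamma^4\sigma/4<\gamma^42^s/2$, so the size of a core is a positive even integer.

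Let $v=2^{\lfloor\log(1/p)\rfloor}$ and $v_j=2^{j-j_0}v$. A \emph{tile} of level $j$ is the product of an aligned interval of $v_j$ cells and a band of level $j$. A \emph{strip} is an aligned group of $2^\delta$ consecutive tiles with the same band. The widest strips span $W=2^{\delta+\ell-1}v$ cells. Since $2^\delta<8w/\gamma^4$ and $v\le1/p$, condition~\eqref{eq:conditions} gives $W\le\gamma n/b$.

Let $m$ be the largest multiple of $W$ with $mb\le n$, and put $N=mb\ge(1-\gamma)n$. At each level, both the tiles and the strips partition $[m]\times[2^s]$. We identify a position $i<N$ with the point $(\lfloor i/b\rfloor,S[i])$. We identify a point $(x,y)\in[m]\times[2^s]$ with the generalized rank query
\[
R(x,y)=|\{i<xb: S[i]\le y\}|.
\]

We have $1/2<pv\le1$ and $\gamma/2<b2^{-j_0}\le\gamma$. Hence, at every level,
\begin{equation}\label{eq:density}
b2^{-j}\le\gamma\qquad\text{and}\qquad \gamma/4<pbv_j2^{-j}\le\gamma.
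\end{equation}
Every level has the same number $T=m2^j/v_j$ of tiles, and $T<4pN/\gamma$ by~\eqref{eq:density}. Let $k=T/(\gamma^22^\delta)$, which is an integer. Using $pbt\le w$ and the definition of $\delta$, we get
\begin{equation}\label{eq:batch}
k2^\delta<4pN/\gamma^3\qquad\text{and}\qquad kt\le\gamma m.
\end{equation}

\myparagraph{The random experiment} We make three independent choices.
\begin{enumerate}
\item The first $N$ symbols of $S$ are independent and uniform in $[2^s]$. The rest are $0$.
\item Each cell in $[m]$ is \emph{marked} independently with probability $p$. Let $M$ be the set of marked cells.
\item The \emph{batch} $Q_1,\ldots,Q_k$ consists of independent uniform queries from $[m]\times[2^s]$.
\end{enumerate}
Fix in advance a certificate of at most $t$ cells for each sequence and query. Let $C$ be the union of the certificates of the batch on $S$. The cells in $D=M\setminus C$ are \emph{hidden}. A position is marked or hidden if its cell is. Since $M$ is independent of $C$, \eqref{eq:batch} gives
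\begin{equation}\label{eq:hidden}
\E|D|\ge p(m-kt)\ge(1-\gamma)pm.
\end{equation}

Call a query \emph{settled} if the cells outside $D$ form a certificate for it. Every batch query is settled. Given $Z(S)$, $D$, and the contents of the cells outside $D$, one can find all settled queries and their answers by enumerating the consistent sequences. In particular, the set of settled queries is a function of $S$ and $D$.

\myparagraph{Settled queries near the batch} Conditioned on $S$ and the batch, $D$ avoids $C$ and contains each other cell of $[m]$ independently with probability $p$. The divergence of this law from the law of $M$ is $|C\cap[m]|\log\frac1{1-p}\le k\Delta$. Therefore $I(Q_1,\ldots,Q_k;D\mid S)\le k\Delta$. The batch queries are independent given $S$ and play symmetric roles, so
\begin{equation}\label{eq:information}
I(Q_a;D\mid S)\le\Delta\qquad\text{for every }a.
\end{equation}

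Fix $a$ and write $Q_a=(x,y)$. Consider the strip of level $j$ that contains $Q_a$. A tile of this strip is \emph{dead for $Q_a$} if it contains no settled query with second coordinate $y$. Let $d_{a,j}$ be the number of such tiles. To bound it, define
\[
X_u=\lfloor x/(2^uv)\rfloor,\qquad g(u)=I(X_u;D\mid S,y)\qquad(0\le u<\ell+\delta).
\]
Since $X_{u+1}$ is a function of $X_u$, the function $g$ is non-increasing. By~\eqref{eq:information} and the chain rule, $0\le g(u)\le\Delta$.

At level $j=j_0+u$, the value $X_u$ gives the cell interval of the tile of $Q_a$, and $X_{u+\delta}$ gives that of its strip. Given $(X_{u+\delta},S,y)$, the variable $X_u$ is uniform over $2^\delta$ values. If $D$ is also given, then the dead tiles are determined. The tile of $Q_a$ is not one of them, because $Q_a$ is settled. It follows that
\begin{align*}
g(u)-g(u+\delta)
&=I(X_u;D\mid X_{u+\delta},S,y)\\
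&=\delta-H(X_u\mid X_{u+\delta},S,y,D)\\
&\ge\delta-\E\log(2^\delta-d_{a,j})\\
&\ge\E[d_{a,j}]/2^\delta,
\end{align*}
where the last step uses $-\log(1-z)\ge z$. We now sum over $0\le u<\ell$. Each left-hand side is at most $\Delta$, and their sum also telescopes to at most $\delta\Delta$. Summing over the batch and applying~\eqref{eq:batch}, we obtain
\begin{equation}\label{eq:dead}
\E\sum_{a,j}d_{a,j}\le k2^\delta\Delta\min\{\ell,\delta\}
\le\frac{4pN\Delta}{\gamma^3}\min\{\ell,\delta\}.
\end{equation}

\myparagraph{Predicting one level} Suppose that a decoder knows $Z(S)$, $D$, the cells outside $D$, and the top $j$ bits of every hidden symbol. It predicts the next bit of a hidden symbol $S[i]$ as follows. Let $J$ be the level-$j$ band of $S[i]$. The decoder looks for the lexicographically first triple $(x,x',y)$ such that
\begin{itemize}
\item $y$ is in the core of $J$, and the queries $(x,y)$ and $(x',y)$ are settled;
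\item $xb\le i<x'b$, and $i$ is the only hidden position in $[xb,x'b)$ with a symbol in $J$.
\end{itemize}
The difference $R(x',y)-R(x,y)$ counts the symbols in this interval that are at most $y$. The decoder can compare each of them with $y$, except for $S[i]$, because each is either visible or in a known band other than $J$. It therefore learns whether $S[i]\le y$. It predicts $0$ if so and $1$ otherwise. If there is no such triple, it predicts $0$.

If a triple exists and $S[i]$ is outside the core of $J$, then the prediction is correct. Indeed, a symbol below the core is in the lower half of $J$ and is less than $y$, and a symbol above the core is in the upper half and is greater than $y$.

\myparagraph{Counting errors} For a marked position $i$ and a level $j$, call the pair $(i,j)$ \emph{exceptional} if one of the following holds at level $j$.
\begin{enumerate}
\item[(a)] $S[i]$ is in the core of its band.
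\item[(b)] Another marked position lies in the tile of $i$ or in the tile immediately to its left or right.
\item[(c)] The tile of $i$ is the first or last tile of its strip.
\item[(d)] The strip of $i$ contains no batch query whose second coordinate is in the core.
\end{enumerate}
These events involve only $S$, $M$, and the batch, which are independent. Condition on $i$ being marked. Event (a) has probability $\gamma$. Event (b) has probability at most $(b+3pbv_j)2^{-j}\le4\gamma$ by~\eqref{eq:density}, where the term $b$ accounts for the cell of $i$. Event (c) holds for a $2/2^\delta\le\gamma$ fraction of the positions. Event (d) has probability $(1-\gamma2^\delta/T)^k\le e^{-1/\gamma}\le\gamma$. The expected number of exceptional pairs is thus at most $7\gamma pN\ell$.

Now suppose that $i$ is hidden, $(i,j)$ is not exceptional, and the prediction is wrong. The strip of $i$ contains a batch query $Q_a$ whose second coordinate $y$ is in the core. It also contains both neighbors of the tile of $i$. If neither neighbor were dead for $Q_a$, they would contain settled queries $(x,y)$ and $(x',y)$. These would form a valid triple because (b) fails, and the prediction would be correct because (a) fails.

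Hence one neighbor is dead for $Q_a$, and we charge the error to $a$, $j$, and that tile. A position that makes a charge is the only marked position in its own tile. So each dead tile counted in $d_{a,j}$ receives at most two charges, one from each side. By~\eqref{eq:dead}, the expected total number of errors is at most
\begin{equation}\label{eq:errors}
7\gamma pN\ell+\frac{8pN\Delta}{\gamma^3}\min\{\ell,\delta\}=\eta pN\ell.
\end{equation}

\myparagraph{The encoding} Let $F_{i,j}=1$ if $i$ is hidden and its level-$j$ prediction, made from the true top $j$ bits of the hidden symbols, is wrong. Otherwise let $F_{i,j}=0$. Given $M$, we describe $S$ by
\begin{enumerate}
\item the index $Z(S)$, using $r$ bits;
\item the subset $D\subseteq M$, using $|M|$ bits;
\item all bits of the first $N$ symbols, except for bits $j_0+1,\ldots,j_0+\ell$ (counted from the top) of each hidden symbol, using $Ns-\ell b|D|$ bits;
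\item the flags $F=(F_{i,j})$.
\end{enumerate}
This determines $S$, since the decoder can go through the levels in order, correcting the predictions of each level with the flags before starting the next.

A flag is $0$ unless its position is marked. The function $H_2$ is concave, and it is increasing on $[0,1/2]$. So~\eqref{eq:errors} gives
\[
H(F\mid M)\le\sum_{i,j}p\,H_2\big(\Pr[F_{i,j}=1\mid i\text{ is marked}]\big)\le pN\ell H_2(\eta).
\]
Since $S$ is independent of $M$, we conclude from~\eqref{eq:hidden} that
\[
Ns=H(S\mid M)\le r+pm+\big(Ns-(1-\gamma)pN\ell\big)+pN\ell H_2(\eta).
\]
Rearranging, and using $m\le N$, $N\ge(1-\gamma)n$, and $r\ge0$, proves the following lemma.

\begin{lemma}\label{lem:main}
Let $\gamma\le1/16$ be a power of $1/2$, let $0<p<1$, and let $\ell\ge1$ be an integer. If~\eqref{eq:conditions} holds and the value $\eta$ in~\eqref{eq:eta} is at most $1/2$, then every generalized rank index of $r$ bits and cost $t$ satisfies
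\[
r\ge(1-\gamma)\,pn\,\big((1-\gamma-H_2(\eta))\,\ell-1\big).
\]
\end{lemma}

\subsection{Setting the parameters}
\myparagraph{The trade-off} Let $L=\log(\sigma/b)$ and $\lambda=1+L/\log w$. Assume that $w\le n^{1/8}$, that $t\le\sqrt n$, and that $L$ exceeds a sufficiently large absolute constant. Set
\[
\gamma=2^{-7},\qquad p=2^{-40}\min\{1,\lambda/t\},\qquad \ell=\lfloor L/8\rfloor.
\]
Then $pt\le2^{-40}(1+L)\le\log\sigma$. Moreover, $\sigma/b=2^L$ and
\[
\frac{pn}{wb}\ge2^{-40}\frac{\sqrt n}{w^2}\ge2^{-40}n^{1/4}\ge2^{L/4-40},
\]
so~\eqref{eq:conditions} holds for large $L$.

We have $\delta\le32\log w$ and $\ell\ge L/16$, which give $\lambda\min\{1,\delta/\ell\}\le513$. We also have $\Delta\le2pt\le2^{-39}\lambda$. Thus $\eta\le7/128+513\cdot2^{-15}<1/8$, and $1-\gamma-H_2(\eta)>0.4$. Lemma~\ref{lem:main} now yields $r=\Omega(pnL)$, which is our main theorem.

\begin{theorem}\label{thm:tradeoff}
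There are absolute constants $c_0,L_0>0$ with the following property. If $\sigma\le n$, $w\le n^{1/8}$, $1\le t\le\sqrt n$, and $L=\log(\sigma/b)\ge L_0$, then every generalized rank index of cost $t$ has at least
\[
c_0\,nL\cdot\min\Big\{1,\ \frac{1+L/\log w}{t}\Big\}
\]
bits.
\end{theorem}

For a packed sequence with $\sigma\ge\log^{1+\epsilon}n$, we have $b=O(\log n)$ and hence $L=\Omega(\log\sigma)$. This gives the bound stated in the abstract, with a constant that depends on $\epsilon$.

\myparagraph{Few probes} To obtain the leading constant we hide almost every cell. Given $\epsilon>0$, choose a power $\gamma\le1/16$ of $1/2$ that is small enough that $H_2(8\gamma)\le1/2$ and
\[
(1-\gamma)^2\big((1-\gamma-H_2(8\gamma))(1-\gamma)-\gamma\big)\ge1-\epsilon.
\]
Set $p=1-\gamma$ and $\ell=\lfloor\log(\gamma^5\sigma/(8w^2))\rfloor$. Suppose that $1\le t\le c_\epsilon\log\sigma/\log w$, where $c_\epsilon$ is sufficiently small in terms of $\gamma$. Then $1\le\log w\le c_\epsilon\log\sigma$, so $\ell\ge(1-\gamma)\log\sigma$ and $\gamma\log\sigma\ge1$.

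Condition~\eqref{eq:conditions} holds because $t\le\log\sigma$, $b\le w$, and $pn\ge\sigma/2$. Since $\Delta=t\log(1/\gamma)$ and $\delta=O_\gamma(\log w)$, the second term of $\eta$ is $O_\gamma(c_\epsilon)$, and we may take it to be at most $\gamma$. Applying Lemma~\ref{lem:main} with $\eta\le8\gamma$ gives the following theorem.

\begin{theorem}\label{thm:copy}
For every $\epsilon>0$ there is a $c_\epsilon>0$ such that, if $\sigma\le n$ and $1\le t\le c_\epsilon\log\sigma/\log w$, then every generalized rank index of cost $t$ has at least $(1-\epsilon)n\log\sigma$ bits.
\end{theorem}

The leading constant is optimal, because an index of $\lceil n\log\sigma\rceil$ bits can hold the whole sequence. Ordinary rank and select behave differently: for growing $\sigma$, any unbounded number of probes allows a succinct index for them~\cite{GOR}.

\subsection{Variants}
Orthogonal range counting on the points $(i,S[i])$ includes generalized rank as a special case. A \emph{range quantile} query returns the $\kappa$'th smallest symbol in an interval of $S$. J{\o}rgensen and Larsen~\cite{JL} proved an $\Omega(\log n/\log\log n)$ time bound for it when $\sigma=n$ and the space is $n\log^{O(1)}n$.

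Suppose that $\rank_{\le c}(S,i)=\kappa$. This value is implied by two facts: the $\kappa$'th smallest symbol of $S[0],\ldots,S[i]$ is at most $c$, and the $(\kappa+1)$'st is greater than $c$. One fact is omitted if $\kappa=0$ or $\kappa=i+1$. The union of two quantile certificates is therefore a generalized rank certificate, which gives the following corollary.

\begin{corollary}
Theorems~\ref{thm:tradeoff} and~\ref{thm:copy} hold for orthogonal range counting indexes of cost $t$, and for range quantile indexes of cost at most $t/2$.
\end{corollary}

\section{Generalized Rank Structures for Larger Alphabets}\label{sec:upper}

\subsection{Constant query time}
Let $S$ be packed, with $\sigma\le\log^{6/5}n$. By Section~\ref{sec:review} we may assume that $\sigma>\log^{1/4}n$, so that $s=\lceil\log\sigma\rceil=\Theta(\log\log n)$. We use a wavelet tree with two levels and do not store its root sequence. The first digit has
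\[
a=\min\{s,\lfloor\log\log n-2\log\log\log n\rfloor\}
\]
bits, and so takes $d=2^a\le\log n/(\log\log n)^2$ values. The second digit has $s-a$ bits and is omitted if $a=s$.

\myparagraph{The structure} For the root we use the usual two layers of counters. Divide $S$ into groups of $g=\lfloor\log n/(3s)\rfloor$ symbols and into ranges of $\lceil\log n\rceil^2$ groups. At the start of each range, we store the $d$ generalized ranks of the first digits, using $o(n)$ bits in total. At the start of each group, we store these ranks relative to the range, using $O((n/g)d\log\log n)=O(n)$ bits in total. A query on the root adds two counters and the result of one table lookup on a group of $S$. This also gives the node boundaries.

We store the second level sequence explicitly. Its alphabet has size $2^{s-a}=O(\log^{1/4}n)$, so the index from Section~\ref{sec:review} applies to it. The total size is $n(s-a)+O(n)$ bits, where $s-a\le\max\{0,\log(\sigma/\log n)\}+O(\log\log\log n)$.

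\myparagraph{Construction} The $d$ relative counters of a group fit in one word, and one addition adds two such vectors. A table lookup per group, a prefix sum within each range, and $d$ prefix sums over the ranges therefore compute all counters in $O(n/g)$ work and $O(\log n)$ depth. The counters have fixed width, so they can be packed within the same bounds. We sort $S$ by its first digit with $a$ stable one-bit partitions, extract the second digits by table lookup, and build their index. The partitions dominate the cost, and we obtain the following theorem.

\begin{theorem}\label{thm:constant}
A packed sequence with $\sigma\le\log^{6/5}n$ has a generalized rank index with $O(1)$ query time and $n\max\{0,\log(\sigma/\log n)\}+o(n\log\sigma)$ bits. The index can be constructed in $O(n\log^2\sigma/\log n)$ work and $O(\log n\log\sigma)$ depth.
\end{theorem}

This index is succinct when $\sigma\le\log^{1+o(1)}n$. Otherwise there is an $\epsilon>0$ such that $\sigma\ge\log^{1+\epsilon}n$ for infinitely many $n$. For those $n$, Theorem~\ref{thm:tradeoff} shows that $O(1+\log\sigma/\log\log n)$ probes require $\Omega(n\log\sigma)$ bits. This determines the limit on the alphabet size.

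\begin{corollary}
Packed sequences with $2\le\sigma=\sigma(n)\le n$ have a succinct generalized rank index with $O(1+\log\sigma/\log\log n)$ query time if and only if $\sigma\le\log^{1+o(1)}n$.
\end{corollary}

\subsection{Arbitrary alphabets}
For large alphabets we use a wavelet tree in which no level sequence is stored. Entries of the level sequences are recomputed from $S$ when they are needed.

\myparagraph{A base index} Cut a sequence of $a$-bit symbols, with $2^a=O(n)$, into blocks of $2^a$ positions. As in~\cite{GMR}, we write in unary, one symbol after another, the number of occurrences in each block. With binary rank/select support, this takes $O(n)$ bits and gives the number of occurrences of any one symbol before any block in $O(1)$ time. A generalized rank query adds at most $2^a$ such numbers and scans one block. It takes $O(2^a)$ time and accesses.

\myparagraph{Reducing the alphabet} Cut $s$-bit symbols into $\lceil s/a\rceil$ digits of at most $a$ bits. For each level $e$, we store the node lengths and a select index on $P_e$, using $O(n\log s)$ bits. The sequence $P_e$ itself is read from $S$. To access the $\kappa$'th entry of the node with prefix $z$ in $S_e$, we compute $i=\select_z(P_e,\kappa)$ and read $S[i]$. This takes $O(s)$ time and $O(s)$ accesses to $S$. We can therefore run any generalized rank index on $S_e$ without storing $S_e$.

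To keep certificates small, we also store a monotone minimal perfect hash function~\cite{BBPV}, in the following simple form. Cut the positions into blocks of length $2^s$. For each block and prefix $z$, we store the number of occurrences of $z$ in unary, and the compacted binary trie of their offsets in the block. We keep only the shape of the trie and the bit position tested at each internal node. This takes $O(n\log s)$ bits per level.

If $P_e[i]=z$, then following the bits of the offset of $i$ leads to its own leaf. So the index and the single symbol $S[i]$ determine which occurrence of $z$ is at position $i$. Each entry of $S_e$ therefore has a certificate consisting of one symbol of $S$.

\myparagraph{Applying the reduction twice} Let
\[
s=\lceil\log\sigma\rceil,\qquad q=\lceil\sqrt{\log s}\,\rceil,\qquad
s_1=q\lceil\log s\rceil,\qquad s_2=q\lceil\log s_1\rceil.
\]
For large $\sigma$ we have $s_2\le s_1\le s$, and both $s_1$ and $2^{s_2}$ are $s^{o(1)}$. We reduce $S$ to level sequences of at most $s_1$ bits per symbol. We reduce each of these to level sequences of at most $s_2$ bits per symbol, and use the base index on the latter. The total number of bits is
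\[
O\Big(\frac{s}{s_1}\,n\log s+\frac{s}{s_2}\,n\log s_1\Big)=O(ns/q).
\]

A query makes $O(s/s_2)$ base queries, which access $O(s2^{s_2})$ entries in total. Each access takes $O(s_1s)$ time. Each is certified by one entry of an intermediate sequence, and hence by one symbol of $S$. This proves the following theorem, in which $o(1)$ refers to $\sigma\to\infty$.

\begin{theorem}\label{thm:any}
For all sufficiently large $\sigma\le n$, there is a generalized rank index of $O(n\log\sigma/\sqrt{\log\log\sigma})$ bits with query time $\log^{2+o(1)}\sigma$. Its cost is $\log^{1+o(1)}\sigma$, even for $b=1$.
\end{theorem}

In the symbol-probe model, Theorem~\ref{thm:tradeoff} shows that every succinct index has cost $\omega(\log\sigma/\log\log\sigma)$. The least possible certificate size for a succinct index in that model is therefore $\log^{1\pm o(1)}\sigma$.

\subsection{A matching trade-off near the threshold}
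Finally, we show that Theorem~\ref{thm:tradeoff} is tight up to a constant factor for a range of parameters. We adapt the coded caching scheme of Maddah-Ali and Niesen~\cite{MN}. Here we count only probes to the sequence and make no claim about running time.

Let $\sigma=bh$, where $h=2^L$ for an integer $L$. Let $t$ be an integer with $2\le t\le L$ and $2h^t\le b$. We pad $S$ with virtual zeros to a multiple of $\sigma$, which at most doubles its length. We then divide the cells into \emph{chunks} of $h$ cells, and the alphabet into $b$ \emph{bands} of $h$ consecutive symbols.

\myparagraph{The structure} We store in unary the number of occurrences of each symbol in each chunk, and of each band in each cell. This takes $O(n)$ bits. Let $U(x,J)$ be the multiset of symbols of cell $x$ that lie in band $J$. If $|U(x,J)|>h$, we store its histogram in unary, using at most $2|U(x,J)|$ bits. Otherwise we call it \emph{light} and view it as a sorted string with $L$ bits per symbol.

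Within each chunk, we label every band with a set of $t-1$ cells of the chunk. The labels take at most $btL\le bL^2=O(\sigma)$ bits per chunk. Let $Y(x,A)$ be the concatenation of the light multisets $U(x,J)$ over the bands $J$ with label $A$. For every set $B$ of $t$ cells of the chunk, we store
\[
\bigoplus_{x\in B}Y(x,B\setminus\{x\}),
\]
where shorter strings are padded with zeros. All lengths can be computed from the counts and labels.

\myparagraph{Queries} To answer $\rank_{\le c}(S,i)$, let $J$ be the band of $c$ and let $A$ be its label in the chunk of $i$. We probe the cell of $i$ and the $t-1$ cells of $A$. Given the stored counts, it remains to find the light multisets $U(x,J)$ for the cells $x\notin A$ of this chunk. In the string stored for $B=A\cup\{x\}$, every term other than $Y(x,A)$ comes from a probed cell. Cancelling those terms recovers $Y(x,A)$, and hence $U(x,J)$.

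\myparagraph{Size} Choose the labels independently and uniformly, and put $\mu=b/\binom h{t-1}$. The number of symbols in $Y(x,A)$ has mean at most $\mu$. It has variance at most $h\mu$, because a light multiset has at most $h$ symbols. The largest deviation from the mean among $t$ such numbers is at most the square root of the sum of their squared deviations. Their expected maximum is therefore at most $\mu+\sqrt{th\mu}$. This is at most $2\mu$, since $\mu\ge2h(t-1)!\ge th$.

Some choice of labels thus makes the stored strings of a chunk take at most $2\mu\binom ht L\le2\sigma L/t$ bits. Since $t\le L$, the whole index takes $O(nL/t)$ bits. Combining this with Theorem~\ref{thm:tradeoff} gives our last theorem.

\begin{theorem}
Let $L$ and $t$ be integers with $\sigma=b2^L\le n$, $2\le t\le L$, and $2^{tL+1}\le b$. There is a generalized rank index of $O(nL/t)$ bits whose queries deterministically probe at most $t$ cells, when reading the index is free. If also $L\ge L_0$ and $w\le n^{1/8}$, then this size is optimal up to a constant factor.
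\end{theorem}

\section{Conclusion}
We have shown that for a succinct, constant-time generalized rank index on a packed sequence, the alphabet size can be raised from $\log^{1/3-\epsilon}n$ to $\log^{1+o(1)}n$. It cannot be raised further, even if queries may take as long as in a multiary wavelet tree. For $\sigma=n$, a succinct index needs $\omega(\log n/\log\log n)$ query time, and $\log^{2+o(1)}n$ time suffices. Closing this gap remains open. Our lower bound applies to certificates, so by Theorem~\ref{thm:any}, a proof of a larger exponent would have to use the difficulty of finding the cells to probe. We also leave open whether the index of Theorem~\ref{thm:constant} can be built in $O(n\log\sigma/\log n)$ work.

\end{document}
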